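\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\law}{\xrightarrow[R\to+\infty]{\mathrm{law}}}

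\begin{document}

\title[The process of moduli for invariant point processes]{Poisson and white noise fluctuations of the moduli for invariant point processes without frozen points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the limit theorems of Bufetov, Garc\'ia-Zelada and Lin for the moduli of the Ginibre and hyperbolic ensembles to simple invariant point processes with local second moments, on Euclidean and real hyperbolic spaces of dimension at least two. Assume that the conditional intensity given the tail $\sigma$-algebra has no atoms. If the process is ergodic, its rescaled moduli converge to a Poisson process. If the number of points in a shell of unit width has variance at most of the order of its mean, the Poisson limit holds and white noise appears at every intermediate scale. No mixing is assumed. Both limits hold, at every positive temperature, for the infinite-volume limit points of the periodic Coulomb gas in dimensions two and three. For ergodic processes with the same variance bound, we also obtain a Gaussian limit at unit scale, after centring by the conditional mean given the tail.
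\end{abstract}

\maketitle

\section{Formulation of the main results}

Theorems~\ref{thm:poisson} and~\ref{thm:white} give a Poisson limit and a white noise limit for the distances to the origin of the points of an invariant point process. They require a variance bound, and that the configuration at infinity does not reveal the exact position of any point. Theorem~\ref{thm:gauss} complements them at unit scale. These three regimes were found by Bufetov, Garc\'ia-Zelada and Lin \cite{BGL} for the Ginibre and hyperbolic ensembles, whose moduli are independent.

We first describe the class of processes and the two hypotheses. We then recall the known cases, introduce the Coulomb gas and state the results.

\subsection{Invariant point processes}
Throughout, $d\geq2$. The pair $(\MM,G)$ is either $\R^d$ with its translations, or the hyperbolic space $\HH^d$ of curvature $-1$ with its orientation-preserving isometries. Let $m$ be the volume measure, $o$ an origin, $|x|=\dist(o,x)$, $B(x,r)$ the open ball and $B_r=B(o,r)$. If $\omega_d$ is the area of $\mathbb S^{d-1}$, the sphere of radius $r$ has area
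\[
A(r)=\omega_dr^{d-1}\ \text{ in }\R^d,\qquad A(r)=\omega_d\sinh^{d-1}r\ \text{ in }\HH^d .
\]
Put $\kappa=0$ in $\R^d$ and $\kappa=(d-1)/2$ in $\HH^d$, so that $A(R+t)/A(R)\to e^{2\kappa t}$ as $R\to+\infty$. A \emph{test function} is a bounded measurable function with compact support. We identify a point process $X$ with its counting measure and write $X(h)=\sum_{x\in X}h(x)$.

\begin{definition}[Invariant point process]
An \emph{invariant point process} is a simple point process $X$ on $\MM$ whose law is $G$-invariant and such that $0<\E X(B_1)^2<\infty$. Its intensity $\lambda$ is defined by $\E X=\lambda m$. It is \emph{ergodic} if every $G$-invariant event has probability $0$ or $1$.
\end{definition}

Isotropy is not assumed in $\R^d$. Our variance bounds concern the shells $\Sigma_R=\{R\leq|x|\leq R+1\}$, through the quantity
\[
v(R)=\frac{\Var X(\Sigma_{R-1})+\Var X(\Sigma_R)}{A(R)} .
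\]
For a Poisson process, $v(R)=O(1)$.

\subsection{The tail intensity}
Let $\cF_{x,r}$ be the $\sigma$-algebra generated by the restriction of $X$ to $\MM\setminus B(x,r)$. The tail $\sigma$-algebra $\cT=\bigcap_r\cF_{x,r}$ does not depend on $x$.

\begin{definition}[Frozen points]
The \emph{tail intensity} of $X$ is the random measure $\overline X=\E[X\mid\cT]$, defined by a regular conditional distribution. We say that $X$ has \emph{no frozen points} if, almost surely, $\overline X$ has no atoms.
\end{definition}

If $\cT$ is trivial, then $\overline X=\lambda m$ and there are no frozen points. The condition also allows long-range order: a crystal whose particles vibrate has a periodic tail intensity without atoms. A randomly shifted lattice has $\overline X=X$ and is excluded.

\subsection{The Ginibre and hyperbolic ensembles}
The Ginibre ensemble is an invariant determinantal process on $\R^2$ with $\lambda=1/\pi$. The $\alpha$-hyperbolic ensemble is one on $\HH^2$ with $\lambda=\alpha/(4\pi)$. Their moduli are independent, as Kostlan \cite{Ko} first observed for Ginibre matrices. The Poisson limits of \cite{BGL} rest on this fact, and the Gaussian limits on Soshnikov's theorem for determinantal processes \cite{Sos}. Using the same independence, Fenzl and Lambert \cite{FL} proved precise deviations and functional limit theorems for disc counts of rotation-invariant determinantal processes.

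Outside the determinantal class, Poisson limits are known for the moduli of the roots of Kac polynomials; see \cite{CNYZ} and the references there. Central limit theorems for general stationary processes usually assume control of the correlation functions of all orders, as in \cite{BYY,KY}.

\subsection{The Coulomb gas}
Let $\beta>0$, $L\in\mathbb N$ and $N=L^d$. Let $\mathsf g_L$ be the solution with zero mean of $-\Delta\mathsf g_L=\delta_0-1/N$ on $\R^d/L\Z^d$. Sample $N$ points of this torus with density proportional to $e^{-\beta\mathsf H}$, where
\[
\mathsf H(x_1,\dots,x_N)=\sum_{i<j}\mathsf g_L(x_i-x_j),
\]
and let $X_L$ be their periodic extension to $\R^d$. The processes $X_L$ are stationary with intensity one, so their laws are tight.

\begin{definition}[Infinite Coulomb gas]
An \emph{infinite Coulomb gas} at inverse temperature $\beta$ is any limit in law of $X_L$ along a sequence $L\to\infty$.
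\end{definition}

The Ginibre ensemble describes the planar Coulomb interaction at one special temperature. For general $\beta$ we shall use neither uniqueness of the limit, nor ergodicity, nor decay of correlations.

\subsection{Main results}
In the three theorems below, $X$ is an invariant point process on $\R^d$ or $\HH^d$, $d\geq2$.

\subsubsection{Convergence to a Poisson process}

\begin{theorem}\label{thm:poisson}
Suppose that $X$ has no frozen points. Suppose also that $X$ is ergodic or, more generally, that $v(R)=o(A(R))$. Then
\[
\big\{A(R)(|x|-R):x\in X\big\}\law\mathcal P_\lambda,
\]
where $\mathcal P_\lambda$ is the Poisson process on $\R$ with constant intensity $\lambda$.
\end{theorem}

\subsubsection{Convergence to white noise}

\begin{theorem}\label{thm:white}
Suppose that $X$ has no frozen points, that $1\ll a_R\ll A(R)$ and that $v(R)=o(a_R)$. Then, for every test function $f:\R\to\R$,
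\[
\sqrt{\frac{a_R}{A(R)}}\Big(\sum_{x\in X}f\big(a_R(|x|-R)\big)-\E\sum_{x\in X}f\big(a_R(|x|-R)\big)\Big)\law\mathcal N\Big(0,\lambda\int_\R f^2\Big).
\]
In particular, if $v(R)=O(1)$, this holds in the whole range $1\ll a_R\ll A(R)$.
\end{theorem}

\subsubsection{Convergence to a Gaussian field at unit scale}

\begin{theorem}\label{thm:gauss}
Suppose that $X$ is ergodic and that $v(R)=O(1)$. There is a function $S\geq0$ on $(0,\infty)$, with $\sup_n\int_n^{n+1}S<\infty$, such that for every test function $f:\R\to\R$,
\[
\frac1{\sqrt{A(R)}}\Big(\sum_{x\in X}f(|x|-R)-\int_\MM f(|x|-R)\dd\overline X(x)\Big)\law\mathcal N(0,V_f),
\]
where
\[
V_f=\frac1\pi\int_0^\infty\Big|\int_\R f(t)e^{(\kappa+is)t}\dd t\Big|^2S(s)\dd s .
\]
The variances also converge to $V_f$. If $\cT$ is trivial, the centring is by the mean, and $V_f>0$ unless $f=0$ almost everywhere.
\end{theorem}

The function $S$ is the spherically averaged structure factor of $X-\overline X$. For the Ginibre ensemble, $S(s)=(1-e^{-s^2/4})/\pi$.

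\subsubsection{Determinantal processes, Gibbs processes and Coulomb gases}

\begin{corollary}\label{cor}
Let $X$ be an invariant point process on $\R^d$ or $\HH^d$, $d\geq2$.
\begin{enumerate}
\item If $X$ is determinantal, with a Hermitian locally trace class kernel, then the conclusions of Theorems~\ref{thm:poisson}--\ref{thm:gauss} hold, for all $1\ll a_R\ll A(R)$ and with $\overline X=\lambda m$.
\item If $X$ is ergodic, and the conditional law of $X|_{B_1}$ given $\cF_{o,1}$ is almost surely absolutely continuous with respect to the Poisson law on $B_1$, then the conclusion of Theorem~\ref{thm:poisson} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the variance of a count is at most its mean, so $v(R)=O(1)$. The tail of such a determinantal process is trivial \cite{OO,BQS,Ly}, and this implies ergodicity. In (2), $\overline X|_{B_1}$ is a mixture of absolutely continuous measures. By invariance, there are no frozen points.
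\end{proof}

Part (2) covers, for example, every ergodic Gibbs state of hard spheres, at any activity.

\begin{theorem}\label{thm:coulomb}
Let $d\in\{2,3\}$ and $\beta>0$. Every infinite Coulomb gas is an invariant point process with $\lambda=1$, with no frozen points and with $v(R)=O(1)$. Hence it satisfies the Poisson limit of Theorem~\ref{thm:poisson}, and the white noise limit of Theorem~\ref{thm:white} for all $1\ll a_R\ll R^{d-1}$.
\end{theorem}

\begin{remark}
Corollary~\ref{cor}(1) recovers Theorems 1.1--1.6 of \cite{BGL}, with one correction. The centring in \cite[Theorem 1.3]{BGL} should contain $\int f(t)e^{t/a_R}\dd t$ in place of $\int f$. When $\int tf(t)\dd t\neq0$, the difference is negligible only for $a_R\gg e^{R/3}$.
\end{remark}

\begin{remark}
Section~\ref{sec:examples} shows that Theorem~\ref{thm:white} fails if frozen points are allowed, and that $o(A(R))$ cannot be replaced by $O(A(R))$ in Theorem~\ref{thm:poisson}. We do not claim that the absence of frozen points is necessary.
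\end{remark}

\begin{remark}
The proof of Theorems~\ref{thm:poisson} and~\ref{thm:white} is a Stein-type argument for the characteristic function, as in Bolthausen \cite{Bo}. It uses a conditional intensity, an object which goes back to Papangelou \cite{Pa} and which serves for Poisson approximation in \cite{BB}. The new point is that, for $d\geq2$, the absence of atoms suffices to suppress the fluctuations of this intensity on thin shells. This comes from a radial form of Wiener's lemma.

Theorem~\ref{thm:gauss} is closer to existing ideas. That no mixing rate is needed away from the zero frequency is the theme of the Fourier central limit theorems of Peligrad and Wu \cite{PW} and Bj\"orklund \cite{Bj}; compare also \cite{MN} for Gaussian fields. Conditional centring is used in \cite{CJ}.
\end{remark}

\section{Spectral estimates on spherical shells}\label{sec:spectral}

We recall the spherical transform and the associated spectral measures, and then prove four lemmas. In this section, the constants $c,C>0$ depend only on $\MM$. The symbol $\|\cdot\|$ denotes the norm of $L^2(m)$ or of $L^2(\mathbb P)$.

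\subsection{The spherical transform}
The facts in this subsection are classical; see \cite[Chapter IV]{He} and \cite{Koo}. Put
\[
\Lambda_0=i[0,\kappa],\qquad\Lambda_1=\Lambda_0\cup(0,1],\qquad\Lambda=\Lambda_0\cup(0,\infty).
\]
For $s\in\Lambda$, the spherical function $\varphi_s$ is the regular solution of
\begin{equation}\label{eq:ode}
\varphi''+(A'/A)\varphi'+(s^2+\kappa^2)\varphi=0,\qquad\varphi(0)=1 .
\end{equation}
It is real and bounded by $1$. We have $\varphi_{i\kappa}\equiv1$, while $\varphi_s(r)\to0$ as $r\to\infty$ for $s\neq i\kappa$. Explicitly, $\varphi_s(r)$ is the mean over $\omega\in\mathbb S^{d-1}$ of $e^{isr\omega_1}$ in $\R^d$, and of $(\cosh r-\omega_1\sinh r)^{is-\kappa}$ in $\HH^d$. Since $d\geq2$, the Riemann--Lebesgue lemma gives
\begin{equation}\label{eq:RL}
\varphi_s(r)\xrightarrow[s\to+\infty]{}0\qquad\text{for every }r>0 .
\end{equation}

For a radial test function $h$, let $\hat h(s)=\int h(x)\varphi_s(|x|)\dd m(x)$. This transform turns convolution into product, and $\|h\|^2=\int_0^\infty|\hat h|^2p\dd s$, where
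\[
p(s)=\frac{\omega_d}{(2\pi)^d}s^{d-1}\ \text{ in }\R^d,\qquad
p(s)=\frac{\omega_d}{(2\pi)^d}\Big|\frac{\Gamma(\kappa+is)}{\Gamma(is)}\Big|^2\ \text{ in }\HH^d .
\]
Thus $p(s)\asymp s^{d-1}$ for $s\geq1$, and $cs^d\leq p(s)\leq C$ for $0<s\leq1$.

By the Paley--Wiener theorem, the Fourier transform of a real even smooth function supported in $[-a,a]$ equals $\hat h$ for a real smooth radial $h$ supported in $\overline B_a$. We fix $\chi\geq0$, the Fourier transform of an even smooth probability density supported in $(-1,1)$. It decays rapidly, $\chi\leq1$ on $\R$, $\chi\geq\cos1$ on $[-1,1]$, and $1-\chi(s)=O(s^2)$.

Finally, let $u_s(r)=\sqrt{p(s)A(r)}\,\varphi_s(r)$. For a continuous phase $\theta$,
\begin{equation}\label{eq:asym}
|u_s(r)|\leq C,\qquad\Big|u_s(r)-\sqrt{2/\pi}\cos\big(sr+\theta(s)\big)\Big|\leq\frac C{sr}\qquad(s>0,\ r\geq1).
\end{equation}
In $\R^d$ these are the usual estimates for $u_s(r)=\sqrt{sr}J_{d/2-1}(sr)$. In $\HH^d$, equation \eqref{eq:ode} and Harish-Chandra's asymptotics give
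\[
u_s(r)=\sqrt{2/\pi}\cos\big(sr+\theta(s)\big)+\int_r^\infty\frac{\sin s(t-r)}s\,\frac{\kappa(\kappa-1)}{\sinh^2t}\,u_s(t)\dd t .
\]
The first factor in the integral is at most $\min(t,1/s)$ in modulus, so \eqref{eq:asym} follows from Gronwall's inequality.

\subsection{Spectral measures}
We work on the space of configurations $\xi$, with the law of $X$, and put $U_gZ(\xi)=Z(g^{-1}\xi)$. The group $G$ is unimodular. We normalize its Haar measure by $\int_Gh(gx)\dd g=\int h\dd m$ for every $x\in\MM$.

Let $\cL$ be the space of centred square-integrable variables that are invariant under the stabilizer of $o$ in $G$, and let
\[
\cL_0=\{Z\in\cL:\E[Z\mid\cT]=0\}.
\]
For $Z\in\cL$, write $Z_{go}=U_gZ$. For a radial test function $h$, put $T_hZ=\int h(x)Z_x\dd m(x)$. The map $h\mapsto T_h$ is a non-degenerate $*$-representation on $\cL$ of the commutative algebra of radial integrable functions. The Hermitian characters of this algebra are $h\mapsto\hat h(s)$, $s\in\Lambda$. The spectral theorem therefore gives a projection-valued measure $\Pi$ on $\Lambda$ with $T_h=\int\hat h\dd\Pi$. Put $\sigma_Z=\|\Pi(\cdot)Z\|^2$.

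An \emph{equivariant measure} is a positive random measure $M$ such that $M(g\xi)=g_*M(\xi)$ and $\E M(B_1)^2<\infty$. Write $\widetilde M=M-\E M$. For radial $h,h'$ we have $T_{h'}\widetilde M(h)=\widetilde M(h*h')=T_h\widetilde M(h')$. Hence there is a unique Radon measure $\sigma_M$ on $\Lambda$ such that $\sigma_{\widetilde M(h)}=|\hat h|^2\sigma_M$ for every radial test function $h$. In particular,
\[
\Var M(h)=\int_\Lambda|\hat h|^2\dd\sigma_M .
\]
This is the radial form of the Bartlett spectrum; see \cite{BjB} for the hyperbolic case.

We also need a formula for measures on pairs. Let $\nu$ be a $G$-invariant positive Radon measure on $\MM^2$, carried by pairs at bounded distance. There is a finite measure $\gamma_\nu$ on $[0,\infty)$ such that $\nu\{x\in B,\ \dist(x,y)\in I\}=m(B)\gamma_\nu(I)$. Put $\hat\nu(s)=\int\varphi_s\dd\gamma_\nu$. For radial test functions $h,h'$,
\begin{equation}\label{eq:pairs}
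\iint h(x)h'(y)\dd\nu(x,y)=\int_0^\infty\hat h\,\hat h'\,\hat\nu\,p\dd s .
\end{equation}
Indeed, in $\R^d$ we may average $\nu$ over the rotations about $o$, which changes neither side. Then, in both spaces, $y$ is uniform on the sphere of radius $t$ about $x$, given $x$ and $t=\dist(x,y)$. The mean over such spheres multiplies the transform by $\varphi_s(t)$, and Plancherel's formula gives \eqref{eq:pairs}. By \eqref{eq:RL},
\begin{equation}\label{eq:wiener}
|\hat\nu|\leq\gamma_\nu([0,\infty)),\qquad\lim_{s\to+\infty}\hat\nu(s)=\gamma_\nu(\{0\}).
\end{equation}

\subsection{Four lemmas}
For a positive measure $\tau$ on $\Lambda$ and an integer $n\geq0$, put
\[
b_n(\tau)=\int_{(n,n+1]}\frac{\mathrm d\tau(s)}{p(s)} .
\]
For $R\geq2$ and $0<w\leq1$, let $\mathcal S(R,w)$ be the set of complex radial test functions supported in $\{R-w\leq|x|\leq R+w\}$.

\begin{lemma}\label{lem:shell}
For $h\in\mathcal S(R,w)$ and every integer $n_0\geq0$,
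\[
\int_{(0,\infty)}|\hat h|^2\dd\tau\leq C\|h\|^2\Big(w\sum_{n<n_0}b_n(\tau)+\sup_{n\geq n_0}b_n(\tau)\Big).
\]
Consequently, if all $b_n(\tau)$ are finite, the left side is at most $\|h\|^2\big(C\limsup_nb_n(\tau)+o(1)\big)$ as $w\to0$, uniformly in $R$ and $h$.
\end{lemma}

\begin{proof}
Let $H(t)=h(R+t)\sqrt{A(R+t)}$. It is supported in $[-w,w]$, has $L^2$ norm $\|h\|$, and satisfies $\sqrt{p(s)}\,\hat h(s)=\int H(t)u_s(R+t)\dd t$. Put $\alpha_n=\sup_{(n,n+1]}p|\hat h|^2$. By \eqref{eq:asym} and the Cauchy--Schwarz inequality, $\alpha_n\leq Cw\|h\|^2$.

Let $\Phi$ be the Fourier transform of $H$. For $s\geq1$, \eqref{eq:asym} gives
\[
\sqrt{p(s)}\,|\hat h(s)|\leq C\big(|\Phi(s)|+|\Phi(-s)|+\|h\|/s\big).
\]
Moreover,
\begin{equation}\label{eq:sobolev}
\sum_{n\in\Z}\sup_{[n,n+1]}|\Phi|^2\leq2\int_\R\big(|\Phi|^2+|\Phi'|^2\big)\leq C\int_\R|H|^2 .
\end{equation}
Hence $\sum_n\alpha_n\leq C\|h\|^2$. The integral is at most $\sum_n\alpha_nb_n(\tau)$, and we split this sum at $n_0$.
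\end{proof}

\begin{lemma}\label{lem:wiener}
Every equivariant measure $M$ satisfies
\[
\sup_{n\geq1}b_n(\sigma_M)\leq C\,\E M(B_1)^2,\qquad
\limsup_{n\to\infty}b_n(\sigma_M)\leq C\,\E\sum_{x\in B_1}M(\{x\})^2 .
\]
\end{lemma}

\begin{proof}
Define a real radial function $h_n$, supported in $B_1$, by
\[
\hat h_n(s)=n^{-(d-1)/2}\big(\chi(s-n)+\chi(s+n)\big).
\]
On $(n,n+1]$ we have $1/p\leq C\hat h_n^2$. Let $\nu$ be the restriction of $\E[M\otimes M]$ to the pairs at distance at most $2$. By \eqref{eq:pairs},
\[
b_n(\sigma_M)\leq C\Var M(h_n)\leq C\,\E M(h_n)^2=C\int_0^\infty\hat h_n^2\,\hat\nu\,p\dd s .
\]
The measures $\hat h_n^2p\dd s$ have bounded mass, and their mass on any compact set tends to zero. We conclude by \eqref{eq:wiener}, because $m(B_1)\gamma_\nu([0,2])\leq\E M(B_3)^2\leq C\E M(B_1)^2$ and $m(B_1)\gamma_\nu(\{0\})=\E\sum_{x\in B_1}M(\{x\})^2$.
\end{proof}

\begin{lemma}\label{lem:ac}
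If $Y\in\cL_0$, then $\sigma_Y$ is carried by $(0,\infty)$ and is absolutely continuous.
\end{lemma}

\begin{proof}
Let $E\subset\Lambda$ be a Borel set such that $E\cap(0,\infty)$ is Lebesgue-null. We show that $\Pi(E)Y=0$. By reverse martingale convergence, $Y$ is the limit in $\cL$ of $Y-\E[Y\mid\cF_{o,r}]$. We may thus assume that $\E[Y\mid\cF_{o,r}]=0$ for some $r$.

Let $Z\in\cL$ depend only on the configuration in a ball $B_a$. The function $x\mapsto\langle Z_x,Y\rangle$ is bounded and vanishes for $|x|\geq r+a$. Let $k$ be its radial average. For every radial test function $h$,
\[
\int_\Lambda\hat h\dd\langle\Pi Z,Y\rangle=\langle T_hZ,Y\rangle=\int hk\dd m=\int_0^\infty\hat h\,\hat k\,p\dd s .
\]
Replace $h$ by $h*h'$. The functions $\hat h$ are dense in $C_0(\Lambda)$ by the Stone--Weierstrass theorem, so the finite measures $\hat h'\dd\langle\Pi Z,Y\rangle$ and $\hat h'\hat kp\dd s$ coincide. As $h'$ is arbitrary, $\langle\Pi(E)Z,Y\rangle=0$. Such $Z$ are dense in $\cL$, by martingale convergence.
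\end{proof}

\begin{lemma}\label{lem:low}
For $R$ large enough and $h\in\mathcal S(R,w)$,
\[
\int_{\Lambda_1}|\hat h|^2\dd\sigma_X\leq Cw\,v(R)\|h\|^2 .
\]
If $v(R)=O(1)$, then $b_0(\sigma_X)<\infty$. If $X$ is ergodic, then $v(R)=o(A(R))$.
\end{lemma}

\begin{proof}
We claim that, for $R$ large and all $s\in\Lambda_1$,
\begin{equation}\label{eq:twoshells}
\sup_{|t|\leq1}|\varphi_s(R+t)|\leq\frac C{A(R)}\Big(|\hat\one_{\Sigma_{R-1}}(s)|+|\hat\one_{\Sigma_R}(s)|\Big).
\end{equation}
Suppose not. Then there are $R_j\to\infty$, $s_j\to s$ in $\Lambda_1$, and multiples $y_j$ of $\varphi_{s_j}(R_j+\cdot)$ with $y_j(0)^2+y_j'(0)^2=1$, such that the integrals of $y_j(t)A(R_j+t)/A(R_j)$ over $[-1,0]$ and over $[0,1]$ tend to zero. By \eqref{eq:ode}, a subsequence converges uniformly on $[-1,1]$ to $e^{-\kappa t}z(t)$, where $z\not\equiv0$ and $z''=-s^2z$. The function $e^{\kappa t}z(t)$ has zero integral on both intervals, so $z$ vanishes in $(-1,0)$ and in $(0,1)$. This is impossible: as $s^2\leq1$, distinct zeros of $z$ are at distance at least $\pi$.

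Squaring \eqref{eq:twoshells} and integrating, we get
\begin{equation}\label{eq:low}
A(R)\int_{\Lambda_1}\sup_{|t|\leq1}\varphi_s(R+t)^2\dd\sigma_X(s)\leq Cv(R).
\end{equation}
Since $(\int|h|\dd m)^2\leq CwA(R)\|h\|^2$, the first assertion follows. By \eqref{eq:asym}, for $s>0$ the Ces\`aro means of $R\mapsto A(R)\varphi_s(R)^2$ tend to $1/(\pi p(s))$. The second assertion follows from \eqref{eq:low} and Fatou's lemma.

Now let $X$ be ergodic and let $Z$ lie in the range of $\Pi(\{i\kappa\})$. Then $Z$ is the average of the vectors $Z_x$ over any ball $B_r$. These vectors have the same norm as $Z$, so they all equal $Z$, and $Z=0$ by ergodicity. Thus $\sigma_X(\{i\kappa\})=0$. For every other $s\in\Lambda_1$, the ratio $\hat\one_{\Sigma_R}(s)/m(\Sigma_R)$ tends to zero, and it is bounded by $1$. So $\Lambda_1$ contributes $o(A(R)^2)$ to $\Var X(\Sigma_R)$. By Lemmas~\ref{lem:shell} and~\ref{lem:wiener}, $(1,\infty)$ contributes $O(A(R))$.
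\end{proof}

\section{Proof of Theorem~\ref{thm:poisson} and Theorem~\ref{thm:white}}

\subsection{A comparison with the Poisson process}
Both theorems follow from one statement: on a thin shell, the radial characteristic functional of $X$ is close to that of a Poisson process.

\begin{proposition}\label{prop}
Suppose that $X$ has no frozen points. Let $h_R\in\mathcal S(R,w_R)$ be real, with $\|h_R\|=O(1)$ and $w_R(1+v(R))\to0$. Then
\[
\E e^{iX(h_R)}-\exp\Big(\lambda\int_\MM(e^{ih_R}-1)\dd m\Big)\xrightarrow[R\to+\infty]{}0 .
\]
\end{proposition}

The proof occupies the next three subsections. It uses a parameter $r\geq1$, which tends to infinity after $R$.

\subsection{The conditional intensity}
Let $J=J_r=\E[X|_{B_1}\mid\cF_{o,r}]$, a finite random measure on $B_1$, and put
\[
\delta_r=\E\sum_xJ(\{x\})^2 .
\]
For a finite Borel partition $(E_j)$ of $B_1$, reverse martingale convergence in $L^2$ gives
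\[
\limsup_{r\to\infty}\delta_r\leq\lim_{r\to\infty}\sum_j\E J_r(E_j)^2=\E\sum_j\overline X(E_j)^2 .
\]
The last sum is at most $\overline X(B_1)^2$. It tends to zero almost surely with the mesh of the partition, because $\overline X$ has no atoms. Hence
\begin{equation}\label{eq:delta}
\lim_{r\to\infty}\delta_r=0 .
\end{equation}
This is the only use of the absence of frozen points.

For $g\in G$, let $J^g(\xi)=g_*J(g^{-1}\xi)$. It is a version of $\E[X|_{B(go,1)}\mid\cF_{go,r}]$. Define
\[
M=\frac1{m(B_1)}\int_GJ^g\dd g,\qquad\text{and note that}\qquad X=\frac1{m(B_1)}\int_GX|_{B(go,1)}\dd g .
\]
Then $M$ is an equivariant measure with $\E M=\lambda m$. For radial $h$ we have $X(h)-M(h)\in\cL_0$, since $\cT\subset\cF_{go,r}$. By Lemma~\ref{lem:ac}, $\Pi(\Lambda_0)\widetilde M(h)=\Pi(\Lambda_0)\widetilde X(h)$. Therefore
\begin{equation}\label{eq:same}
\sigma_M=\sigma_X\quad\text{on }\Lambda_0 .
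\end{equation}

For fixed $x$, the mass $J^g(\{x\})$ vanishes outside a set of $g$ of Haar measure $m(B_1)$. The Cauchy--Schwarz inequality gives $M(\{x\})^2\leq m(B_1)^{-1}\int J^g(\{x\})^2\dd g$. We sum over the atoms of $M$ in $B_1$, take expectations and use $\int\one_{B_1}(gx)\dd g=m(B_1)$. This yields $\E\sum_{x\in B_1}M(\{x\})^2\leq\delta_r$. By Lemma~\ref{lem:wiener},
\begin{equation}\label{eq:Mhigh}
\limsup_{n\to\infty}b_n(\sigma_M)\leq C\delta_r .
\end{equation}

Consider also the invariant measure
\[
\nu=\frac1{m(B_1)}\int_G\E\big[J^g\otimes X|_{B(go,r)}\big]\dd g+\E\sum_{\substack{x,y\in X\\0<\dist(x,y)<r+1}}\delta_{(x,y)} .
\]
It is a Radon measure, carried by pairs at distance at most $r+1$. Its second term gives no mass to the diagonal. The function $(\xi,y)\mapsto J(\{y\})$ is measurable for the product of $\cF_{o,r}$ and the Borel $\sigma$-algebra, and it vanishes for $y\notin B_1$. Consequently,
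\begin{equation}\label{eq:diag}
m(B_1)\gamma_\nu(\{0\})=\E\int J(\{y\})\dd X(y)=\E\int J(\{y\})\dd J(y)=\delta_r .
\end{equation}

\subsection{An approximate Mecke identity}
Write $h=h_R$, fix $t\in[0,1]$, and put
\[
F=e^{itX(h)},\qquad F^g=\exp\big(itX(h\one_{\MM\setminus B(go,r)})\big).
\]
The variable $F^g$ is $\cF_{go,r}$-measurable. So, for every test function $k$,
\[
\E\big[F^gJ^g(k)\big]=\E\sum_{x\in X\cap B(go,1)}k(x)F^g .
\]
On the left we replace $F^g$ by $F$, using $|F^g-F|\leq X(|h|\one_{B(go,r)})$. On the right we replace $F^g$ by $Fe^{-ith(x)}$. As $X$ is simple,
\[
|F^g-Fe^{-ith(x)}|\leq\sum_{y\in X\cap B(go,r),\,y\neq x}|h(y)|\qquad\text{for }x\in X\cap B(go,1).
\]
Integrating in $g$ and dividing by $m(B_1)$, we obtain
\begin{equation}\label{eq:mecke}
\big|\E[FM(k)]-\E[FX(ke^{-ith})]\big|\leq\iint|k(x)||h(y)|\dd\nu(x,y).
\end{equation}

We have no bound on the small positive frequencies of $M$, so we remove them from $k$. Let $\psi$ be the smooth radial test function with $\hat\psi=1-(1-\chi)^d$, and take
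\[
q=he^{ith},\qquad k=q-q*\psi .
\]
Then $ke^{-ith}=h-q*\psi+(1-e^{-ith})(q*\psi)$, and the last term has $L^1$ norm at most $\|h\|\|q*\psi\|$. Both marginals of $\nu$ are multiples of $m$, so
\[
\iint|q*\psi(x)||h(y)|\dd\nu\leq C_r\|h\|\|q*\psi\| .
\]
Finally, $M(k)+X(q*\psi)$ has mean $\lambda\int q\dd m$. Thus \eqref{eq:mecke} gives
\begin{equation}\label{eq:four}
\begin{split}
\Big|\E[FX(h)]-\lambda\int q\dd m\;\E F\Big|\leq{}&\iint|h(x)||h(y)|\dd\nu+C_r\|h\|\|q*\psi\|\\
&+\|\widetilde M(k)\|+\|\widetilde X(q*\psi)\| .
\end{split}
\end{equation}

\subsection{Variance calculation for Proposition~\ref{prop}}
We bound the four terms of \eqref{eq:four} as $R\to\infty$, with $r$ fixed. Both $|h|$ and $q$ belong to $\mathcal S(R,w_R)$ and have norm $\|h\|$, so the bounds are uniform in $t$. The constant $C$ does not depend on $r$.

For the first term, use \eqref{eq:pairs} and apply Lemma~\ref{lem:shell} to $|h|$ with $\mathrm d\tau=|\hat\nu|p\dd s$. By \eqref{eq:wiener} and \eqref{eq:diag}, this term is at most $C\delta_r+o(1)$.

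For the second term, apply Lemma~\ref{lem:shell} to $q$ with $\mathrm d\tau=\hat\psi^2p\dd s$. Here $b_n(\tau)\to0$, so $\|q*\psi\|\to0$.

The square of the third term is $\int_\Lambda|\hat q|^2\dd\tau$, where $\tau=|1-\hat\psi|^2\sigma_M$. By \eqref{eq:same} and Lemma~\ref{lem:low}, the set $\Lambda_0$ contributes $O(w_Rv(R))=o(1)$. On $(0,1]$ we have $|1-\hat\psi|^2\leq Cs^{4d}\leq Cp$, so $b_0(\tau)<\infty$. By Lemma~\ref{lem:shell} and \eqref{eq:Mhigh}, $(0,\infty)$ contributes at most $C\delta_r+o(1)$.

The square of the fourth term is $\int_\Lambda|\hat q|^2|\hat\psi|^2\dd\sigma_X$. The set $\Lambda_1$ contributes $o(1)$ by Lemma~\ref{lem:low}. So does $(1,\infty)$ by Lemma~\ref{lem:shell}, since $b_n(\hat\psi^2\sigma_X)\to0$ by Lemma~\ref{lem:wiener}.

Put $\phi(t)=\E e^{itX(h)}$ and $\Psi(t)=\lambda\int(e^{ith}-1)\dd m$. The left side of \eqref{eq:four} equals $|\phi'(t)-\Psi'(t)\phi(t)|$. Moreover,
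\[
\phi(1)-e^{\Psi(1)}=\int_0^1e^{\Psi(1)-\Psi(t)}\big(\phi'(t)-\Psi'(t)\phi(t)\big)\dd t,
\]
and $\operatorname{Re}(\Psi(1)-\Psi(t))\leq\lambda\|h\|^2/2$. Therefore
\[
\limsup_{R\to\infty}\big|\phi(1)-e^{\Psi(1)}\big|\leq C\big(\delta_r+\sqrt{\delta_r}\big).
\]
Letting $r\to\infty$ and using \eqref{eq:delta} proves Proposition~\ref{prop}.

\subsection{Proof of Theorem~\ref{thm:poisson} (Poisson case)}
By Lemma~\ref{lem:low}, ergodicity implies $v(R)=o(A(R))$. Let $f:\R\to\R$ be continuous with compact support, and take $h_R(x)=f(A(R)(|x|-R))$. Then $w_R=O(1/A(R))$, and polar coordinates give
\[
\|h_R\|^2\to\int_\R f^2,\qquad\int_\MM(e^{ih_R}-1)\dd m\to\int_\R(e^{if}-1).
\]
By Proposition~\ref{prop}, $\E e^{iX(h_R)}\to\E e^{i\mathcal P_\lambda(f)}$. Replacing $f$ by its multiples, we see that $X(h_R)$ converges in law to $\mathcal P_\lambda(f)$ for every such $f$. This is equivalent to the convergence in law of the point processes, and Theorem~\ref{thm:poisson} is proved.

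\subsection{Proof of Theorem~\ref{thm:white} (white noise case)}
For $u\in\R$, take
\[
h_R(x)=u\sqrt{a_R/A(R)}\,f\big(a_R(|x|-R)\big).
\]
Then $w_R=O(1/a_R)$, $\|h_R\|^2\to u^2\int f^2$ and $\sup|h_R|\to0$. Proposition~\ref{prop} gives
\[
\E e^{i\widetilde X(h_R)}=\exp\Big(\lambda\int(e^{ih_R}-1-ih_R)\dd m\Big)+o(1)\longrightarrow\exp\Big(-\frac{\lambda u^2}2\int_\R f^2\Big).
\]
Theorem~\ref{thm:white} is proved.

\section{Proof of Theorem~\ref{thm:gauss}}

We first compute the limiting variance. We then reduce the problem to bounded local variables and apply Stein's method.

\subsection{Variance calculation for Theorem~\ref{thm:gauss}}
Put $X^\circ=X-\overline X$. For radial $h$, the variable $X^\circ(h)$ is the orthogonal projection of $\widetilde X(h)$ onto $\cL_0$. This projection commutes with every $T_{h'}$, because $\cT$ is $G$-invariant. As in Section~\ref{sec:spectral}, $\sigma_{X^\circ(h)}=|\hat h|^2\sigma^\circ$ for a measure $\sigma^\circ\leq\sigma_X$. By Lemma~\ref{lem:ac}, $\mathrm d\sigma^\circ=Sp\dd s$ for a function $S\geq0$ on $(0,\infty)$. By Lemmas~\ref{lem:wiener} and~\ref{lem:low},
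\[
\sup_{n\geq0}\int_n^{n+1}S\leq\sup_{n\geq0}b_n(\sigma_X)<\infty .
\]

Write $f_R(x)=A(R)^{-1/2}f(|x|-R)$ and $f^\sharp(s)=\int f(t)e^{(\kappa+is)t}\dd t$. For $f$ supported in a fixed interval and $R$ large, Lemma~\ref{lem:shell} and \eqref{eq:sobolev} bound both $\|X^\circ(f_R)\|^2$ and $V_f$ by $C\int f^2$. By approximation in $L^2(\R)$, we may therefore assume that $f$ is smooth.

Then \eqref{eq:asym}, with one integration by parts for $s\geq1$, gives
\begin{equation}\label{eq:dom}
p(s)\hat f_R(s)^2\leq C(1+s)^{-2}\qquad(s>0).
\end{equation}
For fixed $s>0$, it also gives
\[
p(s)\hat f_R(s)^2=\frac1\pi|f^\sharp(s)|^2+\frac1\pi\operatorname{Re}\big(e^{2i(sR+\theta(s))}f^\sharp(s)^2\big)+o(1).
\]
By dominated convergence and the Riemann--Lebesgue lemma,
\[
\|X^\circ(f_R)\|^2=\int_0^\infty p\hat f_R^2\,S\dd s\longrightarrow V_f .
\]

If $\cT$ is trivial, then $S$ is not almost everywhere zero, since the count in a small ball is not constant. For any test function $f$ that is not almost everywhere zero, $f^\sharp$ is a non-zero entire function. Hence $V_f>0$ in this case.

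\subsection{Reduction to bounded local variables}
Call a family $(W_R)$ of real centred variables, bounded in $L^2$, \emph{asymptotically normal} if
\[
\E e^{itW_R}-e^{-t^2\|W_R\|^2/2}\to0\qquad\text{for every }t\in\R .
\]
This property is preserved under $L^2$ approximations that are uniform in $R$. It remains to prove it for $X^\circ(f_R)$.

Define smooth radial test functions $\psi_j$ by $\hat\psi_j(s)=\chi(s/j)(1-\chi(js))^d$. On $(0,\infty)$ we have $0\leq\hat\psi_j\leq1$, $\hat\psi_j\to1$ pointwise and $\hat\psi_j^2\leq C_jp$. By \eqref{eq:dom}, $X^\circ(f_R*\psi_j*\psi_j)\to X^\circ(f_R)$ in $L^2$ as $j\to\infty$, uniformly in $R$.

Fix $\psi=\psi_j$ and put $k_R=f_R*\psi$, so that $X^\circ(f_R*\psi*\psi)=T_{k_R}X^\circ(\psi)$. By \eqref{eq:dom}, $|\hat k_R|\leq C$ on $(0,\infty)$. By Lemma~\ref{lem:ac},
\begin{equation}\label{eq:bounded}
\|T_{k_R}Z\|\leq C\|Z\|\qquad(Z\in\cL_0),
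\end{equation}
uniformly in $R$. Let $Z'$ be $X(\psi)$ truncated at a high level. It is bounded and depends only on the configuration in a ball $B_a$. As the level grows, $Z=Z'-\E[Z'\mid\cT]$ tends to $X^\circ(\psi)$ in $\cL_0$. So it suffices to show that $W=T_{k_R}Z$ is asymptotically normal.

\subsection{Stein's method and conclusion of the proof}
Given $\varepsilon>0$, choose $r$ such that $Y=Z'-\E[Z'\mid\cF_{o,r}]$ satisfies $\|Y-Z\|\leq\varepsilon$. Put $\ell=r+a$ and
\[
W'=T_{k_R}Y,\qquad W^x=\int_{B(x,\ell)}k_R(y)Z_y\dd m(y),\qquad Q=\int k_R(x)Y_xW^x\dd m(x).
\]
By \eqref{eq:bounded}, $\|W-W'\|\leq C\varepsilon$. The function $k_R$ is $O(A(R)^{-1/2})$ and is supported in a shell of volume $O(A(R))$. In particular, $W^x=O(A(R)^{-1/2})$ uniformly.

The variable $W-W^x$ is $\cF_{x,r}$-measurable, and $\E[Y_x\mid\cF_{x,r}]=0$. Hence $\E Q=\E[W'W]$, and
\begin{equation}\label{eq:stein}
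\E[W'e^{itW}]=\int k_R(x)\,\E\big[Y_xe^{itW}(1-e^{-itW^x})\big]\dd m(x)=it\,\E[Qe^{itW}]+o(1),
\end{equation}
locally uniformly in $t$.

We claim that $\Var Q\to0$. With $\Xi_y=YZ_y-\E[YZ_y]$ and $c_{R,y}(g)=k_R(go)k_R(gy)$,
\[
Q-\E Q=\int_{B_\ell}\Big(\int_Gc_{R,y}(g)\,U_g\Xi_y\dd g\Big)\dd m(y).
\]
The functions $c_{R,y}$ are bounded in $L^1(G)$ and tend to zero uniformly. It suffices to show that, for fixed $y$, the inner integral tends to zero in $L^2$.

In $\HH^d$, the Howe--Moore theorem \cite{HM} states that the matrix coefficients of a unitary representation of $G$ without invariant vectors vanish at infinity. By ergodicity, $\langle U_g\Xi_y,\Xi_y\rangle\to0$ as $|go|\to\infty$. Expanding the square of the norm gives the claim.

In $\R^d$, the function $A(R)c_{R,y}((R+t)\omega)$ converges, uniformly in $(t,\omega)\in\R\times\mathbb S^{d-1}$, to a continuous compactly supported function $\Phi(t,\omega)$. This is because $|(R+t)\omega+z|-R\to t+\omega\cdot z$, uniformly for bounded $t$ and $z$. For $\zeta\neq0$, the Riemann--Lebesgue lemma on the sphere then gives
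\[
\int c_{R,y}(x)e^{i\zeta\cdot x}\dd x=\frac1{\omega_d}\int_\R\int_{\mathbb S^{d-1}}\Phi(t,\omega)e^{i(R+t)\zeta\cdot\omega}\dd\omega\dd t+o(1)\longrightarrow0 .
\]
By ergodicity, the spectral measure of $\Xi_y$ under translations has no atom at $0$. The claim follows by dominated convergence.

Let $\phi(t)=\E e^{itW}$. From \eqref{eq:stein} and the claim,
\[
\big|\phi'(t)+t\|W\|^2\phi(t)\big|\leq C\varepsilon(1+|t|)+o(1),
\]
locally uniformly in $t$, with $C$ independent of $\varepsilon$. We integrate this inequality, let $R\to\infty$ and then let $\varepsilon\to0$. Thus $W$ is asymptotically normal, and Theorem~\ref{thm:gauss} is proved.

\section{Proof of Theorem~\ref{thm:coulomb} (Coulomb case)}

Let $X$ be the limit of $X_L$ along a sequence. The constants may now depend on $\beta$, but not on $L$.

\subsection{Variance calculation for Theorem~\ref{thm:coulomb}}
We use Onsager's classical device of smearing the charges. Let $\eta$ be a smooth radial probability density supported in $B_1$, and put $\mathsf g_L^\eta=\mathsf g_L*\eta*\eta$. For each $x$, the function $y\mapsto\mathsf g_L(y)-|y-x|^2/(2dN)$ is superharmonic on $\R^d$. Hence $\mathsf g_L^\eta\leq\mathsf g_L+1/N$, and
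\[
\sum_{i,j}\mathsf g_L^\eta(x_i-x_j)\leq2\mathsf H+N\mathsf g_L^\eta(0)+N .
\]

Consider the trial law that places one uniform point in each unit cell, independently, and labels the points at random. Its relative entropy with respect to the uniform law is $\log(N^N/N!)\leq N$. Since $\mathsf g_L$ has zero mean, its mean energy is $-\frac N2\iint_{\square^2}\mathsf g_L(x-y)\dd x\dd y$, where $\square=[0,1]^d$. The Gibbs law minimizes $\beta\E\mathsf H$ plus the relative entropy. Therefore
\[
\frac1N\E\sum_{i,j}\mathsf g_L^\eta(x_i-x_j)\leq\mathsf g_L^\eta(0)-\iint_{\square^2}\mathsf g_L(x-y)\dd x\dd y+\frac2\beta+1 .
\]
Let $\zeta$ range over $(2\pi/L)\Z^d\setminus\{0\}$. The first two terms on the right add up to
\[
\frac1N\sum_\zeta\frac1{|\zeta|^2}\Big(\hat\eta(|\zeta|)^2-\Big|\int_\square e^{i\zeta\cdot x}\dd x\Big|^2\Big)\leq\frac1N\sum_\zeta\frac C{(1+|\zeta|)^{d+1}}\leq C .
\]
Here we used that both terms in the bracket are $1+O(|\zeta|^2)$ near zero.

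By Fourier expansion, $\sigma_{X_L}=N^{-2}\sum_\zeta\E\big|\sum_je^{i\zeta\cdot x_j}\big|^2\delta_{|\zeta|}$. This measure has no atom at zero, and the energy bound reads
\begin{equation}\label{eq:energy}
\int_{(0,\infty)}s^{-2}\hat\eta(s)^2\dd\sigma_{X_L}(s)\leq C .
\end{equation}

It follows that $\Var X_L(\eta*\eta)=\int\hat\eta^4\dd\sigma_{X_L}\leq C$, and hence that $\E X_L(B_1)^2\leq C$. As $d\leq3$, we have $1/p\leq Cs^{-2}\hat\eta^2$ on $(0,1]$, so \eqref{eq:energy} also gives $b_0(\sigma_{X_L})\leq C$. By Lemmas~\ref{lem:wiener} and~\ref{lem:shell}, $\Var X_L(\Sigma_R)\leq CA(R)$ for $R\geq2$.

The limit $X$ is stationary. It has intensity one by uniform integrability, and almost surely it does not charge a given Lebesgue-null set. Fatou's lemma gives $\E X(B_1)^2<\infty$ and $v(R)=O(1)$.

\subsection{Absence of frozen points and conclusion of the proof}
Here we use isotropic averaging, in the manner of Thoma \cite{Th}. The function $y\mapsto\mathsf H(y,x_2,\dots,x_N)-|y-x|^2/(2d)$ is superharmonic on $\R^d$. By the mean value inequality and Jensen's inequality,
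\begin{equation}\label{eq:mean}
e^{-\beta\mathsf H(x,x_2,\dots,x_N)}\leq C\int_{B(x,1)}e^{-\beta\mathsf H(y,x_2,\dots,x_N)}\dd y .
\end{equation}

Applied in two variables, \eqref{eq:mean} bounds the two-point correlation function on the torus by $C\E[X_L(B(x,1))X_L(B(y,1))]\leq C$. Thus $\E[X(D)(X(D)-1)]\leq Cm(D)^2$ for every cube $D$ of side at most one. Cutting a unit cube into small cubes shows that $X$ is simple.

Let $u\geq0$ be continuous and supported in $B_1$. Let $F\geq0$ be a bounded continuous function of finitely many linear statistics, whose test functions are continuous and supported outside $\overline B_2$. For large $L$, moving one particle inside $B_2$ does not change $F(X_L)$. So \eqref{eq:mean} gives
\[
\E[X_L(u)F(X_L)]\leq C\int u\dd m\;\E[X_L(B_2)F(X_L)] .
\]
By uniform integrability, the same inequality holds for $X$. Such $F$ are dense in the positive cone of $L^2(\cF_{o,2})$, so we may take for $F$ the indicator of any tail event. Hence $\overline X(u)\leq C\,\overline X(B_2)\int u\dd m$ almost surely. Using a countable dense family of functions $u$, we see that $\overline X$ is absolutely continuous on $B_1$. By stationarity, it is so on $\R^d$. Theorem~\ref{thm:coulomb} is proved.

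\begin{remark}
The Poisson and white noise limits also hold for any invariant process on $\R^2$ that satisfies the absolute continuity condition of Corollary~\ref{cor}(2) and $\Var X([0,\ell]^2)=O(\ell^2)$. Indeed, this variance bound gives $\sigma_X([0,\varepsilon])=O(\varepsilon^2)$, hence $b_0(\sigma_X)<\infty$ and $v(R)=O(1)$. For the bulk limit points of the confined planar gas, see Lebl\'e \cite{Le} on stationarity and the conditional laws, and Armstrong and Serfaty \cite{AS} on the variance bound.
\end{remark}

\section{The case of a lattice and of a mixed Poisson process}\label{sec:examples}

\subsection{A process with frozen points}
Let $X=2\pi(\Z^3+U)$, where $U$ is uniform in $[0,1]^3$. This process is ergodic, and $\sigma_X=\lambda^2\sum_{k\in\Z^3\setminus\{0\}}\delta_{|k|}$. By Lemmas~\ref{lem:shell} and~\ref{lem:wiener}, $v(R)=O(1)$.

Let $f\neq0$ be an even smooth test function. For a fixed integer $a\geq1$, put $h(x)=\sqrt{a/A(R)}\,f(a(|x|-R))$. For $R$ large,
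\[
\hat h(s)=\frac{\sqrt{4\pi a}}s\int_\R f(at)\Big(1+\frac tR\Big)\sin\big(s(R+t)\big)\dd t .
\]
By Dirichlet's approximation theorem, there are radii $R_j\to\infty$ such that $e^{i|k|R_j}\to1$ for every $k\in\Z^3$. Along these radii, $\hat h(|k|)\to0$, because $f$ is even. Since $\hat h(s)$ decays rapidly in $s$, uniformly in $R$, we get $\Var X(h)\to0$.

We may therefore choose increasing radii $R(a)\geq a$ at which $\Var X(h)\leq1/a$. Along these radii $1\ll a\ll A(R(a))$, and yet the statistic of Theorem~\ref{thm:white} tends to zero. So that theorem fails if frozen points are allowed.

\subsection{A process with a random density}
Let $X$ be a Poisson process with intensity $\Theta m$, where $\Theta$ is uniform on $\{1,2\}$. Then $\overline X=\Theta m$ has no atoms, and $v(R)\asymp A(R)$. The rescaled moduli converge to a Poisson process with the random intensity $\Theta$, which is not a Poisson process. So $o(A(R))$ cannot be replaced by $O(A(R))$ in Theorem~\ref{thm:poisson}.

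\end{document}
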